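\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib,hyperref}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ball}{\mathrm{ball}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp approximation of covariate-dependent priors\\ by softmax gates with bounded slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinite Mixture-of-Expertizing class of Okazaki and Yano describes a covariate-dependent prior through linear softmax gates whose slopes lie in a compact set. Their universal approximation theorem, however, lets the slopes diverge and gives $L^q$ convergence without a rate. We determine what can be achieved with slopes of norm at most $R$. For $s$-H\"older gate functions with $C$ components, in any dimension, the worst-case uniform error has the exact order $R^{-t/2}\min\{C,\sqrt R\}^{(t-3)_+}$, where $t=\min\{s,4\}$. The rate thus saturates at $R^{-2}$ for a fixed number of support points, and at $R^{-3/2}$ for general priors. A construction whose softmax denominator is fixed in advance cannot improve on $R^{-1}$, so we adapt the denominator to the zeros of the target through a convex potential. For a scalar covariate, we also find the asymptotic error of each $C^4$ gate function that is positive at the endpoints. It depends only on the curvature of the components at their zeros.
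\end{abstract}

\section{Introduction}
Consider $n$ independent units, each with a response $y_i$, regressors $x_i\in\R^p$, and a covariate $z_i\in\R^d$. In the $g$-modeling framework of \cite{OY}, $y_i$ follows a generalized linear model with linear predictor $x_i^\top\beta_i$, and the latent coefficient $\beta_i$ is drawn from an unknown prior $G^*(\cdot|z_i)$. That prior is estimated by maximum likelihood over the \emph{infinite Mixture-of-Expertizing} (iMoE) class
\begin{equation}\label{eq:imoe}
G_H(U|z)=\frac{\int_{U\times\Gamma}e^{\gamma^\top z}\dd H(\beta,\gamma)}{\int_{B\times\Gamma}e^{\gamma^\top z}\dd H(\beta,\gamma)},\qquad U\subset B,\quad H\in\mathcal P(B\times\Gamma),
\end{equation}
where $B\subset\R^p$ and the slope set $\Gamma\subset\R^d$ are compact.

The main justification of this class is a universal approximation theorem \citep[Theorem 2]{OY}. Suppose that $G^*(\cdot|z)=\sum_{c=1}^C\pi_c(z)\delta_{\beta_c}$, with weights that are continuous and positive on a compact set $\Z$. The theorem says that, for $q<\infty$, the vector $\pi$ is a limit in $L^q(\Z)$ of \emph{aggregated softmax gates}
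\begin{equation}\label{eq:agg}
g^\dagger_c(z)=\frac{\sum_{j\in\mathcal S_c}\alpha_je^{\gamma_j^\top z}}{\sum_{j=1}^{J}\alpha_je^{\gamma_j^\top z}},\qquad c=1,\dots,C.
\end{equation}
Here $J=LC$, $\alpha$ belongs to the probability simplex $\Delta^{J-1}$, and $\mathcal S_1,\dots,\mathcal S_C$ partition the indices.

The slopes in that theorem tend to infinity, while the estimator works with a fixed $\Gamma$. To choose $\Gamma$, one needs to know how much accuracy is lost by requiring $|\gamma_j|\le R$. We answer this question up to constants, jointly in $R$ and $C$. Over a H\"older ball of smoothness $s$, the worst-case uniform error has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & $0<s\le3$ & $3\le s\le4$ & $s\ge4$\\
\hline
$2\le C\le\sqrt R$ & $R^{-s/2}$ & $C^{s-3}R^{-s/2}$ & $CR^{-2}$\\
$C\ge\sqrt R$, or a general prior & $R^{-s/2}$ & $R^{-3/2}$ & $R^{-3/2}$\\
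\hline
\end{tabular}
\end{center}
For finite $C$, the rate is attained with $L=O(R^{d/2}\log^dR)$ gates per component. We assume no positive lower bound on the weights, so a subpopulation may be rare or absent at some covariate values. Such values are the cause of the saturation in the table.

\subsection{Literature review and contributions}
Three bodies of work bear on our results.

\emph{Approximation by mixtures of experts.} \cite{JT} and \cite{MJ} obtained rates in the number of experts from gates that approach the indicators of a partition. Density results for mean functions and conditional densities appear in \cite{NLM} and \cite{NNCM}, and \cite{NP} derived adaptive estimation rates with multinomial logit weights. \cite{CGP} showed that ratios of positive exponential sums approximate positive continuous functions uniformly, so uniform convergence alone should not be regarded as new. Recently, \cite{He} bounded the error of Top-$K$ routing for Lipschitz targets, and \cite{Sui} showed that the approximate rank of softmax attention grows like $R^{d/2}$ at fixed accuracy. Our contribution is the sharp dependence of the error on $R$ and $C$ when the experts are point masses and cannot carry signed corrections.

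\emph{Approximation with positive coefficients.} After a logistic change of variable, the Bernstein basis of degree $n$ is a softmax gate with slopes $0,\dots,n$. \cite{Lorentz} approximated $s$-smooth functions that are \emph{bounded away from zero} at rate $n^{-s/2}$ with nonnegative Bernstein coefficients; see also \cite{HNP} and \cite{GW}. \cite{Borwein} gave upper bounds for rational functions of one variable with positive coefficients. Our bias correction is an analogue of Lorentz's operators. To our knowledge, the rates in the table for $s>2$ without a positivity margin, the two saturation orders, and the asymptotic formula in Theorem \ref{thm:exact} are new.

\emph{Nonnegative functions and log-concave measures.} The induction in Proposition \ref{prop:potential}, which localizes a nonnegative function and splits off a square, is due to \cite{FP}. We use it to produce a convex potential. Our discretization combines moment matching, as in \cite{GV}, with the self-concordance of log-Laplace transforms, as in \cite{BE}.

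\subsection{Organization}
Section \ref{sec:class} defines the approximation problem and shows why the denominator must depend on the target. Section \ref{sec:procedure} describes the construction. Section \ref{sec:theory} states the main theorems, and Section \ref{sec:sin} applies them to a simulation design of \cite{OY}. Section \ref{sec:discussion} lists what remains open. Quoted facts and all proofs are in the appendices.

\section{Aggregated gates with bounded slopes}\label{sec:class}

\subsection{The class and its approximation error}
Let $\Gamma_R=\ball(0,R)$ be the closed Euclidean ball in $\R^d$. For a finite nonnegative measure $\mu$, write $\Lambda_\mu(z)=\int e^{\gamma^\top z}\dd\mu(\gamma)$.

\begin{definition}[Gates with bounded slopes]
The class $\mathcal A_{C,R}$ consists of the maps
\[
g=(\Lambda_{H_1},\dots,\Lambda_{H_C})/\Lambda_\nu,\qquad \nu=H_1+\dots+H_C\ne0,
\]
where $H_1,\dots,H_C$ are finite nonnegative measures on $\Gamma_R$. We call $\nu$ the \emph{slope measure}.
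\end{definition}

These are the weight functions of the priors \eqref{eq:imoe} with $\Gamma=\Gamma_R$ that are carried by $C$ given points. Finitely supported $H_c$ give \eqref{eq:agg}. Adding a common vector to all slopes does not change $g$, and translating $z$ only reweights the measures.

For $u\in\R^C$, put $\|u\|_\TV=\|u\|_1/2$. For a compact set $\Z$ and $1\le q\le\infty$, define
\[
E_R(\pi)=\inf_{g\in\mathcal A_{C,R}}\sup_{z\in\Z}\|g(z)-\pi(z)\|_\TV,\qquad
E_{R,q}(\pi)=\inf_{g\in\mathcal A_{C,R}}\bigl\|\max_c|g_c-\pi_c|\bigr\|_{L^q(\Z)}.
\]
The second error uses the norm of \cite{OY}, and $E_{R,q}\le\mathrm{Leb}(\Z)^{1/q}E_R$. We prove upper bounds for $E_R$ and lower bounds for $E_{R,q}$.

For $s>0$ and $m=\lceil s\rceil-1$, the H\"older norm of $f:\R^d\to\R$ is
\[
\|f\|_s=\max\Bigl\{\max_{0\le j\le m}\sup_x|\nabla^jf(x)|,\ \sup_{x\ne y}\frac{|\nabla^mf(x)-\nabla^mf(y)|}{|x-y|^{s-m}}\Bigr\},
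\]
with operator norms on the derivatives. A \emph{gate function} is a map $\pi:\R^d\to\Delta^{C-1}$, and we set $\|\pi\|_s=\sum_c\|\pi_c\|_s\ge1$. A target given on a neighborhood of $\Z$ extends to $\R^d$ by blending it with a constant vector.

\subsection{A limitation of fixed slope measures}
In the construction of \cite{OY}, the slope measure is determined by a net and a temperature. The values of $\pi$ only decide how that measure is divided among the components. Bernstein-type constructions have the same feature. No choice made once for a whole H\"older ball can give a rate better than $R^{-1}$.

\begin{proposition}[Saturation for a fixed slope measure]\label{prop:fixed}
Let $s>0$ and let $\Z$ have nonempty interior. There is $b=b(s,\Z)>0$ with the following property. For $C,R\ge2$ and every $\nu\neq0$ on $\Gamma_R$, some gate function with $\|\pi\|_s\le2$ satisfies $\sup_\Z\|g-\pi\|_\TV\ge b/R$ for all $g\in\mathcal A_{C,R}$ with slope measure $\nu$.
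\end{proposition}

See Appendix \ref{app:proofs} for the proof. The obstruction is that $\log g_c+\log\Lambda_\nu$ is convex, whereas $\log\pi_c$ is strongly concave on either side of a zero. Hence $\log\Lambda_\nu$ must have large curvature near the zeros. Its total curvature along any line is at most $2R$, and this budget has to be spent in the right places.

\section{Approximation procedure}\label{sec:procedure}
In this section $3\le s\le4$; the other orders will be reduced to this range.

\subsection{A convex potential for a nonnegative function}
Write $D_y\phi(x)=\phi(x+y)+\phi(x-y)-2\phi(x)$. The next proposition provides a convex function that bends wherever a nonnegative function changes by a large factor.

\begin{proposition}[Convex potential]\label{prop:potential}
There is $A=A(d,s)$ with the following property. For every $f:\R^d\to[0,\infty)$ with $\|f\|_s\le1$, there is $\phi:\R^d\to\R$ such that $\phi(x)-|x|^2/2$ is convex, $|\nabla\phi(x)|\le A(1+|x|)$ almost everywhere, and
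\begin{equation}\label{eq:potential}
f(x+y)\le A\bigl\{f(x)+|y|^{4-s}\bigl(D_y\phi(x)\bigr)^{s-2}\bigr\}\qquad\text{for all }x,y\in\R^d.
\end{equation}
\end{proposition}

This is proved in Appendix \ref{app:proofs}. At $s=3$, the last term is linear in $\phi$, so the potentials of any number of components can be averaged without loss. This explains why $C$ enters the rate only for $s>3$.

\subsection{The slope measure and its division among components}
Let $\pi$ be a gate function with $\|\pi\|_s<\infty$, and omit components that vanish identically. Put $M_c=\|\pi_c\|_s$, and let $\phi_c$ be the potential of $\pi_c/M_c$. For $0<h\le1$, define
\begin{equation}\label{eq:Phi}
M=\Bigl(\sum_cM_c^{1/(s-2)}\Bigr)^{s-2},\qquad \lambda_c=(M_c/M)^{1/(s-2)},\qquad \Phi=h^{-2}\sum_c\lambda_c\phi_c.
\end{equation}
Then $\sum_c\lambda_c=1$ and $\|\pi\|_s\le M\le C^{s-3}\|\pi\|_s$. For a constant $k\ge1$, set
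\begin{equation}\label{eq:Psi}
p_\gamma(x)\propto e^{\gamma^\top x/k-\Phi(x)},\qquad \Psi(\gamma)=k\log\int_{\R^d} e^{\gamma^\top x/k-\Phi(x)}\dd x.
\end{equation}
Our slope measure, before truncation, is $e^{-\Psi(\gamma)}\dd\gamma$. Let $\mathbb P_z$ and $\E_z$ refer to the probability density proportional to $e^{\gamma^\top z-\Psi(\gamma)}$.

Write a random vector with density $p_\gamma$ as $X+Y$, where $X=X(\gamma)$ is its mean. Define
\begin{equation}\label{eq:T}
Tf(\gamma)=(k+1)f(X)-k\,\E_Yf(X-Y/k).
\end{equation}
The numbers $T\pi_c(\gamma)$ sum to one. They are nearly unbiased for $\pi_c(z)$ under $\mathbb P_z$, and our choice of $\Phi$ makes them nearly nonnegative.

\begin{proposition}[Nearly nonnegative weights]\label{prop:weights}
There are $k$ and $A_*$, depending only on $d$ and $s$, such that for all $z$ and $\gamma$:
\begin{enumerate}
\item[(i)] $\sum_c|\E_zT\pi_c-\pi_c(z)|\le A_*Mh^s$;
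\item[(ii)] $\sum_c(T\pi_c(\gamma))_-\le A_*Mh^s$;
\item[(iii)] $\mathbb P_z\{|\gamma|>A_*h^{-2}(1+|z|)\}\le A_*h^4$.
\end{enumerate}
\end{proposition}

The proof, in Appendix \ref{app:proofs}, uses the identity $\E_zTP=P(z)$ for cubic polynomials $P$. No smoothness of $\Phi$ is needed for it.

\subsection{Reduction to finitely many gates}
Since $\Psi$ is convex, the slope measure is log-concave. Such a measure can be discretized with exponential accuracy; see Appendix \ref{app:proofs}.

\begin{proposition}[Finitely many gates]\label{prop:finite}
Let $R\ge2$ and $\rho>0$, and let $g\in\mathcal A_{C,R}$ have a slope measure with a log-concave density. For every integer $N\ge2$, there is a gate \eqref{eq:agg} with slopes in $\Gamma_R$ such that
\[
L\le A(d,\rho)R^{d/2}N^d,\qquad \sup_{|z|\le\rho}\|g^\dagger(z)-g(z)\|_\TV\le 2e\,2^{-N}.
\]
\end{proposition}

Algorithm \ref{alg} collects the steps.

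\begin{algorithm}[ht]
\caption{Gates with an adapted slope measure}\label{alg}
\KwIn{Gate function $\pi$; order $s\in[3,4]$; radius $\rho$; slope bound $R\ge\max\{2,A_*(1+\rho)\}$}
\KwOut{An aggregated gate $g^\dagger$ with slopes in $\Gamma_R$}
Put $h^2=A_*(1+\rho)/R$, and form $\Phi$, $\Psi$, and $T$ by \eqref{eq:Phi}--\eqref{eq:T}\;
Put $w_c=(T\pi_c)_+/\sum_{c'}(T\pi_{c'})_+$\;
Let $g$ be the gate given by $\dd H_c=w_c(\gamma)e^{-\Psi(\gamma)}\mathbf 1_{\Gamma_R}(\gamma)\dd\gamma$\;
Discretize $g$ by Proposition \ref{prop:finite} with $N=\lceil2\log_2R\rceil$\;
\end{algorithm}

\section{Theoretical results}\label{sec:theory}
All theorems of this section are proved in Appendix \ref{app:proofs}.

\subsection{The sharp universal approximation theorem}
Define
\[
\varepsilon_s(C,R)=R^{-s/2}\min\{C,\sqrt R\}^{(s-3)_+}.
\]

\begin{theorem}[Universal approximation with bounded slopes]\label{thm:upper}
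Let $s>0$ and $\Z\subset\ball(0,\rho)$. There is $A=A(d,s,\rho)$ with the following property. For all $C,R\ge2$ and every gate function with $\|\pi\|_s<\infty$, there is an aggregated gate \eqref{eq:agg} with
\[
\max_j|\gamma_j|\le R,\qquad J=LC,\qquad L\le AR^{d/2}(\log R)^d,
\]
such that
\[
\sup_{z\in\Z}\|g^\dagger(z)-\pi(z)\|_\TV\le A\|\pi\|_s\,\varepsilon_{\min\{s,4\}}(C,R).
\]
\end{theorem}

Theorem 2 of \cite{OY} follows, with $q=\infty$ and the closed simplex allowed. Indeed, a continuous map $\Z\to\Delta^{C-1}$ has a continuous simplex-valued extension to $\R^d$. Its mollifications have finite H\"older norms and converge to it uniformly on $\Z$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $s>0$, $1\le q\le\infty$, and let $\Z$ have nonempty interior. There is $b=b(s,\Z)>0$ such that, for all $C,R\ge2$, some gate function with positive components and $\|\pi\|_s\le2$ satisfies
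\[
E_{R,q}(\pi)\ge b\,\varepsilon_{\min\{s,\,4+2/q\}}(C,R).
\]
\end{theorem}

The lower bound allows infinitely many gates. Taking $q=\infty$, we obtain
\begin{equation}\label{eq:sharp}
\sup_{\|\pi\|_s\le2}E_R(\pi)\asymp\varepsilon_{\min\{s,4\}}(C,R),
\end{equation}
with constants independent of $C$ and $R$. If $s\le4$ or $C\ge\sqrt R$, the same order holds for every $E_{R,q}$. For instance, accuracy $\epsilon$ over a Lipschitz ball requires $R\asymp\epsilon^{-2}$. The Lipschitz estimate in Proposition 4 of \cite{OY} suggests a resolution of $1/R$. A single switch can be that narrow, but the resolution available throughout a region is $R^{-1/2}$.

It matters that the target is nonnegative on a neighborhood of $\Z$. For $\pi(z)=(z,1-z)$ on $[0,1]$, the bound $|(\log g_1)'|\le2R$ gives $g_1(1/R)\le e^2g_1(0)$, and hence $E_R(\pi)\ge1/\{(1+e^2)R\}$.

\subsection{General conditional priors}
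Theorem \ref{thm:upper} gives a bound that is uniform in $C$. It therefore extends to priors that are not discrete.

\begin{theorem}[Approximation by the iMoE class]\label{thm:prior}
Let $s>0$ and $\Z\subset\ball(0,\rho)$. Let $G^*(\cdot|z)$, $z\in\R^d$, be probability measures on $B$ with a jointly measurable density $f(\beta,z)$ with respect to a $\sigma$-finite measure $\xi$. Suppose that $K=\int\|f(\beta,\cdot)\|_s\dd\xi(\beta)<\infty$. Then, for $R\ge2$,
\[
\inf_{H\in\mathcal P(B\times\Gamma_R)}\sup_{z\in\Z}\|G_H(\cdot|z)-G^*(\cdot|z)\|_\TV\le A(d,s,\rho)\,K\,R^{-\min\{s,3\}/2}.
\]
If $B$ is infinite and $\Z$ has nonempty interior, this order is sharp over the priors with $K\le2$.
\end{theorem}

\subsection{The asymptotic error of an individual gate function}
The bound \eqref{eq:sharp} concerns the worst target in a ball. For $d=1$, we can also identify the error of a given target at the order $R^{-2}$. Define the universal constant
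\[
\kappa=\inf_{\mu,\nu}\ \sup_{t\in\R}\Bigl|\frac{\Lambda_\mu(t)}{\Lambda_\nu(t)}-t^2\Bigr|,
\]
where $\mu$ and $\nu\ne0$ range over finite nonnegative measures on $[-1,1]$.

\begin{theorem}[Exact asymptotic error]\label{thm:exact}
We have $7/8<\kappa\le3/2$. Let $\Z$ be a compact interval. Let $\pi:\R\to\Delta^{C-1}$ be four times continuously differentiable, with positive components at the endpoints of $\Z$. Put
\[
a(x)=\frac12\sum_{c:\,\pi_c(x)=0}\pi_c''(x).
\]
Then $\sum_{x\in\Z}\sqrt{a(x)}$ is finite, and
\[
\lim_{R\to\infty}R^2E_R(\pi)=\kappa\Bigl(\sum_{x\in\Z}\sqrt{a(x)}\Bigr)^2.
\]
\end{theorem}

The zero sets may be infinite. In particular, $E_R(\pi)=o(R^{-2})$ if and only if each component has vanishing second derivative at each of its zeros in $\Z$.

\section{Application to the sin design}\label{sec:sin}
One simulation of \cite{OY} uses $C=2$ and $\pi_1(z)=\{1+\sin(\bm\pi z)\}/2$ on $\Z=[-3,3]$, where $\bm\pi=3.14\ldots$. Their fitted gates have too small an amplitude, and they suggest that the restriction $\Gamma=[-10,10]$ is responsible.

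\begin{proposition}[Error for the sin design]\label{prop:sin}
For this target, $E_{10}(\pi)\ge(1-\sin1)/2>0.079$, and $E_R(\pi)\sim9\bm\pi^2\kappa R^{-2}$ as $R\to\infty$.
\end{proposition}

The proof in Appendix \ref{app:proofs} uses only the values at the six extrema for the first bound. Some loss of amplitude at $R=10$ is therefore unavoidable, for any sample size and any number of experts.

\section{Discussion}\label{sec:discussion}
We have determined the uniform approximation error of the iMoE class as a function of the slope bound, the smoothness, and the number of support points. Smoothness helps up to order four for a fixed number of support points, and up to order three in general.

Several questions remain. For finite $q$, $s>4$, and $C=o(\sqrt R)$, our two bounds do not match. We expect Theorem \ref{thm:lower} to give the right order there, but have not proved it. We do not claim that the number of gates in Theorem \ref{thm:upper} is optimal, and we know no closed form for $\kappa$. Finally, these are approximation results. Convergence of the maximum likelihood estimator to the true prior also requires identifiability and control of the sampling error.

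\appendix
\section{Facts from convex geometry}\label{app:facts}
We use four published results.
\begin{enumerate}
\item[(F1)] If $V(x)-|x|^2/(2h^2)$ is convex, the density proportional to $e^{-V}$ has covariance $\preceq h^2I$ \citep{BL}.
\item[(F2)] There is $b_d>0$ such that every log-concave density $p$ on $\R^d$ with mean zero and identity covariance satisfies $p(u)\ge b_d\,p(0)>0$ for $|u|\le1/9$ \citep[Theorem 5.14]{LV}.
\item[(F3)] A log-concave random vector $W$ satisfies $\E|W|^4\le A(\E|W|^2)^2$, with an absolute constant $A$ \citep[Theorem 5.22]{LV}.
\item[(F4)] Let $\varphi$ be smooth on $\R^d$ with $Q=\nabla^2\varphi\succ0$, and write $|u|_x^2=u^\top Q(x)u$. Suppose that $|\nabla^3\varphi(x)[u,u,u]|\le A|u|_x^3$ for all $x,u$. Then there is $\theta\in(0,1)$, depending only on $A$, such that $Q(x)/2\preceq Q(z)\preceq2Q(x)$ whenever $|z-x|_x\le\theta$ \citep[Theorem 2.1.1]{NN}.
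\end{enumerate}

\section{Proofs}\label{app:proofs}
The letter $A$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $d$, $s$, and, where present, $\rho$. If $\sum_cu_c=1$ and $v\ne0$ is a nonnegative vector, then
\begin{equation}\label{eq:normalize}
\bigl\|v/\|v\|_1-u\bigr\|_\TV\le\|v-u\|_1,
\end{equation}
because normalization moves $v$ by $|1-\|v\|_1|\le\|v-u\|_1$ in the $\ell_1$ norm.

\paragraph{Proof of Proposition \ref{prop:potential}}
\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. We may assume that $\inf f>0$. The general case follows by treating $(1-\delta)f+\delta$, normalizing $\phi(0)=0$, and taking a locally uniform subsequential limit as $\delta\to0$. We first find a local scale, then build a potential at that scale, and finally add the local potentials.

\paragraph{Step 1.}
Put $r(x)=\max_{0\le j\le m}|\nabla^jf(x)|^{1/(s-j)}$, so that $0<\inf r\le\sup r\le1$. Taylor's formula gives
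\begin{equation}\label{eq:scale}
|\nabla^jf(x+y)|\le A(r(x)+|y|)^{s-j},\qquad 0\le j\le m.
\end{equation}
Thus $r(x+y)\le A_0(r(x)+|y|)$ for some $A_0\ge1$. Applying this in both directions yields
\begin{equation}\label{eq:slow}
\frac1{2A_0}\le\frac{r(x+y)}{r(x)}\le2A_0\qquad\text{if }|y|\le\frac{r(x)}{2A_0}.
\end{equation}

Let $\mathcal F$ be the set of nonnegative $F$ on $\R^d$ such that $\max_{j\le m}|\nabla^jF(0)|=1$ and $\nabla^mF$ has $(s-m)$-H\"older constant at most one. It contains each function $u\mapsto r(x)^{-s}f(x+r(x)u)$, and it is compact for local $C^m$ convergence.

If $F\ge0$, $F(0)=0$, and $\nabla^2F(0)\preceq0$, then $\nabla F(0)$ and $\nabla^2F(0)$ vanish. When $m=3$, so does $\nabla^3F(0)$, since a nonzero cubic form changes sign. Such an $F$ is not in $\mathcal F$. By compactness, there is $b>0$ such that each $F\in\mathcal F$ has $F(0)\ge b$ or $\lambda_{\max}(\nabla^2F(0))\ge b$.

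\paragraph{Step 2.}
We claim that there is $\theta=\theta(d,s)>0$ with the following property. For each $F\in\mathcal F$, there is a convex $\varphi$ on the unit ball with $|\varphi|+|\nabla\varphi|\le A$ such that $(F,\varphi)$ satisfies \eqref{eq:potential} whenever $x,x\pm y\in\ball(0,\theta)$.

Let $b'\in(0,b]$ be a constant fixed below. If $F(0)\ge b'$, then $F$ is bounded above and below on a small ball, and $\varphi=0$ works.

Suppose that $F(0)<b'$. Rotate so that $\partial_1^2F(0)\ge b$, and write $u=(u_1,u')$. For a constant $\tau\in(0,1/2)$ independent of $b'$, we have $\partial_1^2F\ge b/2$ when $|u_1|,|u'|\le\tau$. Nonnegativity gives $t|\partial_1F(0)|\le F(0)+At^2$ for $0<t\le1$. Hence $|\partial_1F(0,u')|\le A(\sqrt{b'}+|u'|)$. Fix $b'$ and $\tau'\le\tau$ so that this is less than $b\tau/2$ for $|u'|\le\tau'$.

For these $u'$, the function $v=\partial_1F$ has a unique zero $u_1=\zeta(u')$ in $(-\tau,\tau)$. By the implicit function theorem, $\zeta$ has bounded H\"older norm of order $s-1$. Put $F_1(u')=F(\zeta(u'),u')\ge0$. Since $\nabla F_1(u')=(\nabla_{u'}F)(\zeta(u'),u')$, the function $F_1$ has bounded H\"older norm of order $s$. Both $F-F_1$ and $v^2$ are comparable to $(u_1-\zeta(u'))^2$, so
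\begin{equation}\label{eq:split}
A^{-1}F(u)\le v(u)^2+F_1(u')\le AF(u),\qquad |u_1|\le\tau,\ |u'|\le\tau'.
\end{equation}
Extend $F_1$ from $|u'|\le\tau'/2$ to $\R^{d-1}$ by a nonnegative cutoff. The induction hypothesis, applied to a constant multiple of the extension, gives a potential $\phi_1$ with $\phi_1(0)=0$.

Because $s\ge3$, $\nabla v$ is Lipschitz on the unit ball. Thus $|v|+A|u|^2=\max_\pm(\pm v+A|u|^2)$ is convex there for large $A$. Set $\varphi(u)=|v(u)|+A|u|^2+\phi_1(u')$. For $x,x\pm y\in\ball(0,\tau'/2)$,
\[
|v(x+y)|\le2|v(x)|+D_y|v|(x)\le2|v(x)|+D_y\varphi(x),\qquad |v(x+y)|\le|v(x)|+A|y|.
\]
It follows that
\[
v(x+y)^2\le8v(x)^2+A\min\{|y|,D_y\varphi(x)\}^2\le8v(x)^2+A|y|^{4-s}(D_y\varphi(x))^{s-2}.
\]
Add the inequality \eqref{eq:potential} for $F_1$, and use $|y'|\le|y|$ and $D_{y'}\phi_1(x')\le D_y\varphi(x)$. The claim then follows from \eqref{eq:split}.

\paragraph{Step 3.}
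Decrease $\theta$ so that $\theta\le1/(4A_0)$, and put $\eta=\theta/(8A_0)$. Take a maximal disjoint family of balls $\ball(x_i,\eta r_i)$, where $r_i=r(x_i)$. It is locally finite. For each $x$, some $i$ satisfies $|x-x_i|\le\eta(r(x)+r_i)$. Applying \eqref{eq:slow} at the point with the larger scale gives
\begin{equation}\label{eq:cover}
r(x)\le2A_0r_i,\qquad |x-x_i|\le\theta r_i/2.
\end{equation}
By \eqref{eq:slow} and a comparison of volumes, each point lies in at most $A$ of the balls $U_i=\ball(x_i,2\theta r_i)$.

Let $\varphi_i$ be given by Step 2 for $u\mapsto r_i^{-s}f(x_i+r_iu)$. Take a smooth $\chi\ge0$ supported in $\ball(0,2\theta)$ and equal to one on $\ball(0,\theta)$. Put $\omega_i(x)=r_i^2(\chi\varphi_i)((x-x_i)/r_i)$. Since $\chi\nabla^2\varphi_i\succeq0$, the product rule gives
\[
|\nabla\omega_i|\le A\mathbf 1_{U_i},\qquad \nabla^2\omega_i\succeq-A\mathbf 1_{U_i}I
\]
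in the sense of distributions. Set $\phi=A_1|x|^2+\sum_i\omega_i$. By the bounded overlap, a large $A_1=A_1(d,s)$ makes $\phi-|x|^2/2$ and every $\phi-\omega_i$ convex. The gradient bound also holds.

Fix $x$ and $y$, and take $i$ as in \eqref{eq:cover}. If $|y|\le\theta r_i/2$, then
\[
D_y\phi(x)\ge D_y\omega_i(x)=r_i^2D_{y/r_i}\varphi_i((x-x_i)/r_i).
\]
Since $(4-s)+2(s-2)=s$, the inequality of Step 2 rescales to \eqref{eq:potential}. If $|y|>\theta r_i/2$, then \eqref{eq:scale} and \eqref{eq:cover} give $f(x+y)\le A|y|^s$. In this case \eqref{eq:potential} follows from $D_y\phi(x)\ge|y|^2$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:weights}}
\begin{proof}
Let $\Sigma=\Sigma(\gamma)$ be the covariance of $Y$. By (F1) and (F3), $\Sigma\preceq h^2I$ and $\E_Y|Y|^4\le Ah^4$. Differentiating \eqref{eq:Psi} gives
\begin{equation}\label{eq:cumulants}
\nabla\Psi=X,\qquad \nabla^2\Psi=\Sigma/k,\qquad \nabla^3\Psi=\E_YY^{\otimes3}/k^2.
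\end{equation}
Since $\Phi$ grows at most quadratically, $e^{-\Psi}$ has Gaussian decay. The derivatives in \eqref{eq:cumulants} grow at most linearly. This justifies the differentiations and integrations by parts below.

\paragraph{Step 1: proof of (ii) and choice of $k$.}
The constants in this step do not depend on $k$. Fix $\gamma$, write $Y=\Sigma^{1/2}U$, and let $p$ be the density of $U$. For $|u|\le1/9$ and $y=\Sigma^{1/2}u$, we have $|y|\le h$. By (F2),
\[
h^{-2}\sum_c\lambda_cD_y\phi_c(X)=D_y\Phi(X)=\log\frac{p(0)^2}{p(u)p(-u)}\le A.
\]
Proposition \ref{prop:potential} and $M_c=M\lambda_c^{s-2}$ give
\begin{equation}\label{eq:harnack}
0\le\pi_c(X+\Sigma^{1/2}u)\le A\{\pi_c(X)+e_c(u)\},\qquad e_c(u)=Mh^{4-s}\bigl(\lambda_cD_y\phi_c(X)\bigr)^{s-2}.
\end{equation}
As $s-2\ge1$, we have $\sum_ce_c(u)\le Mh^{4-s}(Ah^2)^{s-2}\le AMh^s$. The same bound holds for the averages $\bar e_c$ of $e_c$ over $\ball(0,1/9)$.

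Let $P_c$ be the Taylor polynomial of degree $m$ at zero of $u\mapsto\pi_c(X+\Sigma^{1/2}u)$. The remainder is at most $AM_ch^s|u|^s$ for all $u$. By \eqref{eq:harnack}, the $L^1$ norm of $P_c$ on $\ball(0,1/9)$ is at most
\[
A\{\pi_c(X)+\bar e_c+M_ch^s\}.
\]
All norms on cubic polynomials are equivalent, so the coefficients of $P_c$ obey a bound of the same form. In
\[
T\pi_c=\pi_c(X)-k\,\E_U\bigl[\pi_c(X-\Sigma^{1/2}U/k)-\pi_c(X)\bigr],
\]
the linear Taylor term has mean zero. Using $\E|U|^4\le A$ for the other terms, we obtain
\[
T\pi_c\ge\pi_c(X)-\frac{A_2}{k}\{\pi_c(X)+\bar e_c+M_ch^s\},\qquad A_2=A_2(d,s).
\]
Fix $k=\max\{1,A_2\}$. Then $(T\pi_c)_-\le\bar e_c+M_ch^s$, and summation proves (ii).

\paragraph{Step 2: proof of (i).}
Translation of the integration variable gives $\E_ze^{\Psi(\gamma)-\Psi(\gamma-t)}=e^{t^\top z}$. Let $f_t(x)=e^{t^\top x}$. By \eqref{eq:T} and \eqref{eq:cumulants}, both $e^{\Psi(\gamma)-\Psi(\gamma-t)}$ and $Tf_t(\gamma)$ have the expansion
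\[
e^{t^\top X}\Bigl\{1-\frac{\E_Y(t^\top Y)^2}{2k}+\frac{\E_Y(t^\top Y)^3}{6k^2}+O(|t|^4)\Bigr\}.
\]
Comparing derivatives at $t=0$ shows that $\E_zTP=P(z)$ for every polynomial $P$ of degree at most three.

Integration by parts gives $\E_z[(X-z)^\top V]=\E_z\operatorname{div}_\gamma V$. Take first $V=X-z$ and then $V=|X-z|^2(X-z)$. Since $0\preceq\nabla^2\Psi\preceq h^2I$, we get
\begin{equation}\label{eq:moments}
\E_z|X-z|^2\le dh^2,\qquad \E_z|X-z|^4\le d(d+2)h^4.
\end{equation}
Let $P$ be the Taylor polynomial of $\pi_c$ of degree $m$ at $z$. Then $|T(\pi_c-P)|\le AM_c(|X-z|^s+h^s)$. Hence $|\E_zT\pi_c-\pi_c(z)|\le AM_ch^s$, which proves (i).

\paragraph{Step 3: proof of (iii).}
Integration by parts under $p_\gamma$ gives $\gamma=k\,\E_Y\nabla\Phi(X+Y)$. Therefore $|\gamma|\le Ah^{-2}(1+|X|)$. For large $A_*$, the event in (iii) implies $|X-z|>1$, and \eqref{eq:moments} bounds its probability.
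\end{proof}

\paragraph{Proof of Proposition \ref{prop:finite}}
\begin{proof}
We cover the ball by ellipsoids on which $\log\Lambda_\nu$ is nearly affine, and match Taylor coefficients on each.

\paragraph{Step 1.}
Put $\varphi(z)=\log\Lambda_\nu(z)+R|z|^2/2$, so that $Q=\nabla^2\varphi\succeq RI$. The second and third derivatives of $\log\Lambda_\nu$ are central moments of the log-concave law proportional to $e^{\gamma^\top z}\dd\nu$. Applying (F3) to its centered one-dimensional marginals verifies the hypothesis of (F4), with an absolute constant. Take $\theta$ from (F4) and put $\eta=\theta/(6\sqrt d)$.

Choose a maximal disjoint family of ellipsoids $\{z:|z-x_i|_{x_i}\le\eta\}$ with $|x_i|\le\rho$. Each lies in $U=\ball(0,\rho+1)$ and contributes at least $1/A$ to $\int_U\sqrt{\det Q}$. The map $\nabla\varphi$ is injective and bounded by $(\rho+2)R$ on $U$, so $\int_U\det Q\le AR^d$. By the Cauchy--Schwarz inequality, there are at most $AR^{d/2}$ centers.

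If $|z|\le\rho$, the ellipsoid at $z$ meets the one at some $x_i$. Using (F4) at a common point gives $Q(x_i)\preceq4Q(z)$. Hence $|z-x_i|_{x_i}\le3\eta$.

\paragraph{Step 2.}
Let $K_i=x_i+Q(x_i)^{-1/2}[-6\eta,6\eta]^d$. By Carath\'eodory's theorem, each $H_c$ can be replaced by a nonnegative measure $H_c'$ on $\Gamma_R$ with at most $AR^{d/2}N^d$ atoms, while preserving, for every $i$, the derivatives of $\Lambda_{H_c}$ of order less than $N$ at $x_i$ and its values at the vertices of $K_i$. Put $\nu'=\sum_cH_c'$.

Fix $i$, and let $\ell$ be the affine tangent function of $\log\Lambda_\nu$ at $x_i$. By (F4), $1\le e^{-\ell}\Lambda_\nu\le e$ on $K_i$. The function $e^{-\ell}\Lambda_{\nu'}$ is convex and has the same values at the vertices, so it is also at most $e$ on $K_i$. For any signs $\sigma_c$, the entire function
\[
F=e^{-\ell}\sum_c\sigma_c(\Lambda_{H_c}-\Lambda_{H_c'})
\]
is therefore bounded by $2e$ at complex points with real part in $K_i$. These include $x_i+Q(x_i)^{-1/2}u$ for $u\in\mathbb C^d$ with $|u|\le6\eta$. Since $F$ vanishes to order $N$ at $x_i$, the Schwarz lemma on complex lines gives $|F(z)|\le2e\,2^{-N}$ for $|z-x_i|_{x_i}\le3\eta$.

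Maximizing over the signs yields $\sum_c|\Lambda_{H_c}-\Lambda_{H_c'}|\le2e\,2^{-N}\Lambda_\nu$ on $\ball(0,\rho)$. Now apply \eqref{eq:normalize}. Normalizing $\nu'$ and padding with zero weights gives the form \eqref{eq:agg}.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:upper}}
\begin{proof}
First let $3\le s\le4$. We show that, with the stated number of gates, the error is at most
\begin{equation}\label{eq:core}
A\|\pi\|_sC^{s-3}R^{-s/2}.
\end{equation}
If $R<A_*(1+\rho)$, a constant gate suffices. Otherwise use Algorithm \ref{alg}. Its intermediate gate is $g_c(z)=\E_z[w_c\mid\gamma\in\Gamma_R]$. Let $|z|\le\rho$. By Proposition \ref{prop:weights}(iii), removing the conditioning changes $g(z)$ by at most $Ah^4$ in total variation. By (ii) and \eqref{eq:normalize}, $\|w-T\pi\|_\TV\le AMh^s$. Together with (i), this gives $\|g(z)-\pi(z)\|_\TV\le AMh^s$. The slope measure of $g$ has the log-concave density $e^{-\Psi}\mathbf 1_{\Gamma_R}$, so discretization adds at most $2eR^{-2}$. This proves \eqref{eq:core}.

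For any $s\ge3$, put $t=\min\{s,4\}$ and use \eqref{eq:core} at the orders $3$ and $t$. Both norms are at most $2\|\pi\|_s$, and $\min\{R^{-3/2},C^{t-3}R^{-t/2}\}=\varepsilon_t(C,R)$.

For $s<3$, put $h=R^{-1/2}$. Take a smooth, compactly supported kernel $\eta$ with integral one and vanishing moments of orders one and two. With $\eta_h=h^{-d}\eta(\cdot/h)$, Taylor's formula gives
\[
|\pi_c*\eta_h-\pi_c|\le A_3\|\pi_c\|_sh^s,\qquad \|\pi_c*\eta_h\|_3\le A\|\pi_c\|_sh^{s-3}.
\]
Thus
\[
\tilde\pi_c=\frac{\pi_c*\eta_h+A_3\|\pi_c\|_sh^s}{1+A_3\|\pi\|_sh^s}
\]
defines a gate function within $A\|\pi\|_sh^s$ of $\pi$, with $\|\tilde\pi\|_3\le A\|\pi\|_sh^{s-3}$. Apply \eqref{eq:core} at order $3$ to $\tilde\pi$.
\end{proof}

\paragraph{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:fixed}}
\begin{proof}
The set $\Z$ contains a cube of side at most one. Mapping it to $[0,1]^d$ keeps the slopes in $\Gamma_R$. The change in H\"older norms is absorbed by the amplitude $a_0$ below. We may therefore work on $[0,1]^d$.

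\paragraph{Step 1.}
Let $P\ge1$ be an integer with $P\le P_0=\lfloor\sqrt{2R/3}\rfloor$, and put $w=P/(8R)$. Then $3w\le1/(4P)$. The intervals $I_i=[x_i,x_i+3w]$, with $x_i=i/P$ and $0\le i<P$, are disjoint subsets of $[0,1]$.

Fix $\nu$ and restrict to a line parallel to the first axis, with coordinate $t$. The function $\varphi=\log\Lambda_\nu$ is convex and $|\varphi'|\le R$. On at least half of the intervals, $\varphi'$ increases by at most $4R/P$; call these \emph{good}. We claim that, on a good interval, every component $g_c$ of a gate with slope measure $\nu$ satisfies
\begin{equation}\label{eq:three}
\int_{I_i}|g_c(t)-\lambda(t-x_i)^2|\dd t\ge\lambda w^3/12\qquad\text{for all }\lambda>0.
\end{equation}
For $t$ in the middle third, $D_w\varphi(t)\le4Rw/P=1/2$. Log-convexity of $\Lambda_{H_c}$ gives $g_c(t)^2\le\sqrt e\,g_c(t-w)g_c(t+w)$. By the Cauchy--Schwarz inequality, the integrals $v_1,v_2,v_3$ of $g_c$ over the three thirds satisfy $v_2^2\le\sqrt e\,v_1v_3$. In units of $\lambda w^3/3$, the corresponding integrals of the parabola are $1,7,19$. If \eqref{eq:three} failed, we would have $(27/4)^2\le\sqrt e\,(5/4)(77/4)$. This is false, since the left side exceeds $45$ and the right side is below $40$.

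\paragraph{Step 2.}
Fix a smooth $1$-periodic $\psi:\R\to[0,1]$ with $\psi(t)=t^2$ for $|t|\le1/4$. Let $a_0=a_0(s,\Z)>0$ be small.

For Proposition \ref{prop:fixed}, take $P=P_0$ and one good interval on one line. Put $\pi_1(z)=a_0\psi(z_1-x_i)$, $\pi_C=1-\pi_1$, and all other components zero. By \eqref{eq:three}, the uniform error is at least $a_0w^2/36\ge b/R$.

For Theorem \ref{thm:lower}, take positive integers $n\le C-1$ and $\omega$ with $P=n\omega\le P_0$. Put
\[
\pi_c(z)=\frac{a_0}{n\omega^s}\psi(\omega z_1-c/n)\quad(1\le c\le n),\qquad \pi_C=1-\sum_{c\le n}\pi_c,
\]
and all other components zero. For small $a_0$, this is a gate function with $\|\pi\|_s\le2$. On $I_i$, the component with $c\equiv i\pmod n$ equals $\lambda(z_1-x_i)^2$, where $\lambda=a_0\omega^{2-s}/n$. Apply \eqref{eq:three} and H\"older's inequality on the good intervals of each line, and integrate over the lines. This gives
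\[
E_{R,q}(\pi)\ge\frac{\lambda w^2}{36}\Bigl(\frac{3Pw}2\Bigr)^{1/q}\ge b\,\frac{n\omega^{4-s}}{R^2}\Bigl(\frac{n^2\omega^2}{R}\Bigr)^{1/q}.
\]
Take $n=1$ if $s\le3$, and $n=\min\{C-1,P_0\}\asymp\min\{C,\sqrt R\}$ otherwise. If $s\le4+2/q$, take $\omega=\lfloor P_0/n\rfloor$; the bound has order $n^{s-3}R^{-s/2}$. If $s>4+2/q$, take $\omega=1$; it has order $n^{1+2/q}R^{-2-1/q}$. These are the asserted orders. Mixing $\pi$ with the uniform vector, with a sufficiently small weight, makes all components positive and preserves the norm bound and half of the lower bound.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:prior}}
\begin{proof}
Move the factor $\|f(\beta,\cdot)\|_s$ into $\xi$, so that $\|f(\beta,\cdot)\|_s\le1$ and $\xi(B)=K$. Let $\eta>0$. By the Arzel\`a--Ascoli theorem, $B$ splits, up to a null set, into finitely many Borel sets $B_c$ of positive measure such that $\sup_\Z|f(\beta,\cdot)-f(\beta',\cdot)|\le\eta$ for $\beta,\beta'\in B_c$. Let $\xi_c$ be the normalized restriction of $\xi$ to $B_c$, and put $\pi_c(z)=G^*(B_c|z)$. Then $\|\pi\|_s\le K$, and $\sum_c\pi_c(z)\xi_c$ is within $\eta K$ of $G^*(\cdot|z)$ on $\Z$.

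Take the measures $H_c$ of the gate $g^\dagger$ in Theorem \ref{thm:upper}, or $H_1=\delta_0$ if there is only one set. For $H=\sum_c\xi_c\otimes H_c$, we have $G_H(\cdot|z)=\sum_cg_c^\dagger(z)\xi_c$. Since $\varepsilon_{\min\{s,4\}}(C,R)\le R^{-\min\{s,3\}/2}$, letting $\eta\to0$ proves the upper bound.

For sharpness, take $C\ge\sqrt R$ distinct points $\beta_c\in B$ and $G^*=\sum_c\pi_c\delta_{\beta_c}$, with $\pi$ from Theorem \ref{thm:lower} for $q=\infty$. Partition $B$ into Borel sets $B_c\ni\beta_c$. For every $H$, the map $z\mapsto(G_H(B_c|z))_c$ belongs to $\mathcal A_{C,R}$. The error is thus at least $E_{R,\infty}(\pi)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:exact}}
\begin{proof}
Call $\Lambda_\mu/\Lambda_\nu$ an \emph{$R$-quotient} if $\mu$ and $\nu\neq0$ are finite nonnegative measures on $[-R,R]$, and a \emph{quotient} if this holds for some $R$. Products of Laplace transforms correspond to convolutions. Hence the radii add when quotients are multiplied or put over a common denominator. By scaling, the best uniform error on $\R$ for $at^2$ by $R$-quotients is $\kappa a/R^2$. Write $S=\sum_{x\in\Z}\sqrt{a(x)}$.

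\paragraph{Step 1: bounds on $\kappa$.}
Take $\mu=(\delta_{-1}+\delta_1)/2$ and $\nu=\frac12(1-|\gamma|)_+\dd\gamma+\frac16\delta_0$. Then
\[
\Lambda_\nu(t)=\frac{\cosh t-1}{t^2}+\frac16\ge\frac23+\frac{t^2}{24}+\frac{t^4}{720},\qquad \Lambda_\mu(t)-t^2\Lambda_\nu(t)=1-\frac{t^2}6.
\]
Since $t^4-50t^2+960>0$, we have $|1-t^2/6|\le\frac32\Lambda_\nu(t)$. Thus $\kappa\le3/2$.

Conversely, suppose that $|\Lambda_\mu-t^2\Lambda_\nu|\le b\Lambda_\nu$ on $\R$. This persists when both measures are symmetrized and scaled so that $\nu$ has mass one. Then $\Lambda_\nu\ge1$ and $\Lambda_\mu(t)\le\Lambda_\mu(0)\cosh t\le b\cosh t$. Hence $t^2-b\le b\cosh t$. At $t=2.4$, this gives $b\ge5.76/6.56>7/8$.

\paragraph{Step 2: the lower bound.}
By Theorem \ref{thm:upper}, we can fix a finite $b>\liminf R^2E_R(\pi)$. Along a sequence $R\to\infty$, take gates with slope measures $\nu_R$ and error at most $b/R^2$. Fix points $x_1<\dots<x_n$ of $\Z$ with $a(x_i)>0$; they are interior points. Let $N_{i,R}$ be the sum of the numerators $\Lambda_{H_c}$ over those $c$ with $\pi_c(x_i)=0$. The functions
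\[
t\mapsto\frac{\Lambda_{\nu_R}(x_i+t/R)}{\Lambda_{\nu_R}(x_i)},\qquad t\mapsto\frac{R^2N_{i,R}(x_i+t/R)}{\Lambda_{\nu_R}(x_i)}
\]
are Laplace transforms of measures on $[-1,1]$, of mass one and at most $b$, respectively. Along a subsequence, these measures converge weakly to limits $\nu^i$ and $\mu^i$, for all $i$. Taylor's formula gives
\[
|\Lambda_{\mu^i}(t)/\Lambda_{\nu^i}(t)-a(x_i)t^2|\le b\qquad(t\in\R).
\]
Let $[l_i,r_i]$ be the convex hull of the support of $\nu^i$. The ratio grows only polynomially, so $\mu^i$ is also supported in $[l_i,r_i]$. The ratio is not constant, so $l_i<r_i$. Centering this interval and using the definition of $\kappa$, we find $r_i-l_i\ge2\sqrt{\kappa a(x_i)/b}$.

For fixed $t$ and large $R$, we have $x_i+t/R<x_{i+1}-t/R$. Convexity of $\log\Lambda_{\nu_R}$ gives, in the limit, $(\log\Lambda_{\nu^i})'(t)\le(\log\Lambda_{\nu^{i+1}})'(-t)$. Letting $t\to\infty$ yields $r_i\le l_{i+1}$. Therefore $\sum_i(r_i-l_i)\le2$, and $b\ge\kappa(\sum_i\sqrt{a(x_i)})^2$. It follows that $S<\infty$ and $\liminf R^2E_R(\pi)\ge\kappa S^2$.

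\paragraph{Step 3: joining intervals.}
For a compact interval $I$, let $W(I)=\limsup_{R\to\infty}R\sqrt{E_R(\pi;I)}$, where the error is taken over $I$. This is finite by Theorem \ref{thm:upper}. We claim that
\begin{equation}\label{eq:subadd}
W(I\cup I')\le W(I)+W(I')\qquad\text{if the interiors of $I$ and $I'$ meet}.
\end{equation}
We may assume that neither contains the other, that $I$ is the left one, and that $[x-\delta,x+\delta]\subset I\cap I'$ with $\delta>0$. Take $b>W(I)$ and $b'>W(I')$. For large $u$, there are gates $g\in\mathcal A_{C,bu}$ and $g'\in\mathcal A_{C,b'u}$ with errors at most $u^{-2}$ on $I$ and $I'$.

Translate their slope intervals so that the second lies to the right of the first, with a gap $\sqrt u$. Scale the measures so that the denominators $\Lambda$ and $\tilde\Lambda$ agree at $x$. Adding the measures gives the gate $(\Lambda g+\tilde\Lambda g')/(\Lambda+\tilde\Lambda)$. After centering, its slope radius is at most $(b+b')u+\sqrt u/2$. We have $\tilde\Lambda/\Lambda\le e^{-\delta\sqrt u}$ to the left of $x-\delta$, and $\Lambda/\tilde\Lambda\le e^{-\delta\sqrt u}$ to the right of $x+\delta$. The error on $I\cup I'$ is thus at most $u^{-2}+e^{-\delta\sqrt u}$, which proves \eqref{eq:subadd}.

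\paragraph{Step 4: a local estimate.}
We first note that, if $F$ is $C^4$ and $F(0)>0$, some quotient has the same derivatives as $F$ at zero up to order four. Let $\nu=\sum_{j=-2}^2\delta_j$. By the Vandermonde determinant, signed measures $\mu$ on $\{-2,\dots,2\}$ correspond linearly and bijectively to these five derivatives of $\Lambda_\mu/\Lambda_\nu$. The measure corresponding to $(F/F(0))^{1/n}$ tends to $\nu$, so it is positive for large $n$. Then $F(0)(\Lambda_\mu/\Lambda_\nu)^n$ is the required quotient.

Fix $x\in\Z$, translate it to zero, and let $\eta>0$. Decompose $\pi_c=U_c+z^2V_c+f_c$ as follows.
\begin{itemize}
\item If $\pi_c(0)>0$, let $V_c=0$, and let the quotient $U_c$ match $\pi_c-\eta z^4$ up to order four.
\item If $\pi_c(0)=0<\pi_c''(0)$, let $U_c=0$, and choose a quotient $V_c$ so that $z^2V_c$ matches $\pi_c-\eta z^4$ up to order four.
\item If $\pi_c(0)=\pi_c''(0)=0$, let $U_c=V_c=0$. Nonnegativity gives $\pi_c'(0)=\pi_c'''(0)=0$.
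\end{itemize}
Let $\sigma(x)\ge0$ be the sum of $\pi_c^{(4)}(0)$ over the components of the third kind. Each $f_c$ has vanishing derivatives at zero up to order three. For all small $\delta$, we have on $[-2\delta,2\delta]$
\[
f_c\ge0,\qquad |f_c^{(4)}|\le25\eta+\sigma(x),\qquad \sum_cV_c\le(1+\eta)a(x).
\]
Multiply $u\mapsto f_c(\delta u)/\{A(\eta+\sigma(x))\delta^4\}$ by a fixed nonnegative cutoff supported in $(-2,2)$ and equal to one on $[-1,1]$. For large $A$, the result takes values in $[0,1]$ and has $\|\cdot\|_4\le1$. Theorem \ref{thm:upper} with two components and $s=4$ then gives, for $R_1\ge2/\delta$, an $R_1$-quotient $\tilde f_c$ with
\[
|\tilde f_c-f_c|\le A(\eta+\sigma(x))\delta^2R_1^{-2}\qquad\text{on }[-\delta,\delta].
\]

Take an $R_0$-quotient $\Theta$ with $|\Theta-z^2|\le(1+\eta)\kappa R_0^{-2}$. Put $v_c=U_c+\Theta V_c+\tilde f_c$. Write all $v_c$ over the product of the denominators of $\Theta$, the $U_c$, the $V_c$, and the $\tilde f_c$. This shows that $v/\|v\|_1\in\mathcal A_{C,R_0+CR_1+R_2}$, where $R_2$ does not depend on $R_0$ or $R_1$. For $0<t<1$, choose $R_0=(1-t)R$ and $R_1=(tR-R_2)/C$. By \eqref{eq:normalize},
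\begin{equation}\label{eq:local}
W([x-\delta,x+\delta])^2\le\frac{(1+\eta)^2\kappa a(x)}{(1-t)^2}+\frac{AC^2(\eta+\sigma(x))\delta^2}{t^2}.
\end{equation}
Here $A$ is absolute, and \eqref{eq:local} holds for all $\delta$ below a threshold that depends on $x$ and $\eta$.

\paragraph{Step 5: the upper bound.}
A point with $a(x)+\sigma(x)>0$ is an isolated zero of some component. These points therefore form a finite or countable list $x_1,x_2,\dots$. Fix $\epsilon>0$. By \eqref{eq:local}, each $x_j$ is the center of an interval $I$ with $W(I)\le\sqrt{\kappa a(x_j)}+\epsilon2^{-j}$. At any other point, $a=\sigma=0$, and \eqref{eq:local} with $t=1/2$ and small $\eta$ gives a centered interval with $W(I)\le\epsilon|I|$. Take all these intervals of length at most one.

Their interiors cover $\Z$. In a minimal finite subcover, no point lies in three of the open intervals, so the total length is at most $2(|\Z|+1)$. Their union is connected, and \eqref{eq:subadd} gives
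\[
W(\Z)\le\sqrt\kappa\,S+\epsilon+2\epsilon(|\Z|+1).
\]
Let $\epsilon\to0$ and combine this with Step 2.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:sin}}
\begin{proof}
The two components have six zeros in all, at $\pm1/2$, $\pm3/2$, and $\pm5/2$. At each of them $a=\bm\pi^2/4$, so Theorem \ref{thm:exact} gives the asymptotic formula.

Let $g\in\mathcal A_{2,10}$ have uniform error $\epsilon<1/2$, and put $\varphi=\log\Lambda_\nu$. Under the law of $(c,\gamma)$ proportional to $e^{\gamma z}\dd H_c(\gamma)$, we have $g_1'=\operatorname{Cov}(\mathbf 1_{c=1},\gamma)$ and $\varphi''=\operatorname{Var}(\gamma)$. Hence $|g_1'|^2\le g_1(1-g_1)\varphi''$, that is, $|\{\arcsin(2g_1-1)\}'|\le\sqrt{\varphi''}$. Integrating over the five intervals between consecutive zeros gives
\[
10\arcsin(1-2\epsilon)\le\int_{-5/2}^{5/2}\sqrt{\varphi''}\dd z\le\sqrt{5\cdot20}=10.
\]
Thus $\epsilon\ge(1-\sin1)/2$.
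\end{proof}

\end{document}
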